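\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lag}{\mathfrak{L}_{\boldsymbol{\rho}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
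\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Convergence of Graphon-Aided Network Inference via Projected Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Navarro and Segarra for an alternating direction method of multipliers (ADMM) that estimates several networks together with their generating graphon.
The theorem states that, for large penalty parameters, the iterates have limit points and all of them are stationary for the augmented Lagrangian.
We give a short, self-contained proof.
After a shift of the iteration index, the two projections in the algorithm form one projected gradient step.
The theorem then follows by summing two elementary inequalities, one for the primal residual and one for the objective at the projected iterates.
The proof applies to all values of the coupling weights and gives an explicit penalty threshold that is independent of the initialization.
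\end{abstract}

\section{Introduction}
Related networks, such as the brain networks of several patients, often have to be learned from signals on their nodes.
When their node sets differ, they cannot be compared edge by edge, but they may still come from one random graph model.
Navarro and Segarra~\cite{NS} take this model to be a graphon and estimate it along with the networks by ADMM~\cite{Boyd}.
Their main theoretical result, \cite[Theorem~1]{NS}, guarantees stationary limit points despite the binary constraints on the edges.

The difficulty lies in the order of the updates.
Most analyses of nonconvex ADMM update a smooth block last, so that the dual variable is a gradient and the dual step raises the augmented Lagrangian only slightly.
In~\cite{NS}, each projection comes after its smooth block, and a further block couples the two pairs.
The original proof nevertheless follows the Lagrangian through all seven updates, which takes three lemmas and four further properties.

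We instead follow \emph{the objective at the projected iterates}.
It contains no dual variables and is nonnegative, so there is no dual ascent to offset and no lower bound to establish.
This note makes two contributions.
\begin{enumerate}
\item We prove \cite[Theorem~1]{NS} from one identity and two inequalities, using only calculus and first-order conditions for convex functions. The requirement that the coupling weights be large is removed.
\item Separately from that proof, we show that the penalty parameters have to be chosen after the coupling weights, which settles how ``large enough'' must be read in the theorem.
\end{enumerate}

Section~\ref{S:prelim} gives background and credits earlier ideas, and Section~\ref{S:problem} recalls the algorithm.
The results are stated in Section~\ref{S:analysis}, Section~\ref{S:conc} concludes, and the appendices contain the proofs.

\section{Preliminaries}\label{S:prelim}

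\subsection{Notation}
Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or spectral norm.
For positive definite $\bR$, let $\|\bx\|_{\bR}^2=\langle\bx,\bR\bx\rangle$.
The map $\Pi_{\cC}$ returns a nearest point of the set $\cC$, with ties broken arbitrarily.
The indicator $\mathbb{I}\{\cdot\}$ is $0$ when its condition holds and $+\infty$ when it fails.
We write $\partial$ for the general (limiting) subdifferential~\cite[Definition~8.3]{RW}.
Directly from its definition, $\mathbf{0}\in\partial f(\by^*)$ whenever $f(\by^*)$ is finite and
\begin{equation}\label{E:regular}
f(\by)\geq f(\by^*)-o(\|\by-\by^*\|)\quad\text{as }\by\to\by^*.
\end{equation}

\subsection{Graphon-aided Estimation}
A graphon $\cW:[0,1]^2\to[0,1]$ specifies the probability of an edge between two nodes in terms of their latent positions.
In~\cite{NS}, the vector $\bs\in\mathbb{R}^m$ lists the candidate edges of all graphs, $\bt\in(0,1)^m$ lists their probabilities, and $\bw\in\mathbb{R}^J$ is a discretized graphon.
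With $\bx=(\bs,\bw)$, the smooth part of the objective is
\begin{align}
F(\bx,\bt)={}&-\sum_{i=1}^m\big[s_i\log t_i+(1-s_i)\log(1-t_i)\big]\nonumber\\
&+\frac{\alpha}{2}\|\bM\bs\|^2+\frac{\lambda_1}{2}\|\bt-\bPsi\bs\|^2\nonumber\\
&+\frac{\beta}{2}\|\bPhi\bw\|^2+\frac{\lambda_2}{2}\|\bt-\bSigma\bw\|^2.\label{E:F}
\end{align}
Here $\bM$ measures the fit to the signals, $\bPsi$ forms network histograms, $\bPhi$ takes finite differences, and $\bSigma$ selects graphon entries.
Our convergence proof allows these matrices to be arbitrary.

\subsection{Related Work}\label{Ss:related}

\noindent{\bf Nonconvex ADMM.}
The only earlier proof of the theorem that we know is the original one, which adapts the framework of Wang, Yin, and Zeng~\cite{WYZ}.
Huang \emph{et al.}~\cite{Huang} analyze two-block ADMM over a discrete set with the projection performed first.
Themelis and Patrinos~\cite{TP} obtain tight two-block results from the Douglas--Rachford envelope.
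Yan and Yin~\cite{YY} show that the two update orders are equivalent when one of the two functions is convex quadratic, but here the quadratic changes with $\bt$ at every iteration.
Recently, Lin \emph{et al.}~\cite{Lin} treated a nonsmooth last block for a much wider class of two-block problems, using prox-regularity, subtransversality, a priori multiplier bounds, and weighted summation by parts.
These two-block results do not directly cover the separate update of $\bt$.

\head{Origins of the tools.}
Expressing the dual variable through the optimality condition of the smooth block is standard, and it is done for this algorithm in \cite[Lemma~3(a),(b)]{NS}.
We rederive that identity.
A splitting step is read as a proximal gradient step in \cite[Eq.~(3.1)]{TP}, where the step starts from the smooth iterate.
Ours starts from the previous projected iterate and resembles the reflected gradient method of Malitsky~\cite{Mal}.
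Comparing a projection with the previous feasible point is the usual source of descent for nonconvex projected gradient methods~\cite{ABS}.
Closing a loop of inequalities with a small constant is a small-gain argument, as used for optimization algorithms in~\cite{NOS}.
What we add is the regrouping of the updates and the choice of quantities that make these tools sufficient.

\section{Problem Statement}\label{S:problem}
The algorithm keeps a copy $\bz=(\bp,\bv)$ of $\bx=(\bs,\bw)$ in the compact set $\cC=\{0,1\}^m\times[0,1]^J$, along with scaled dual variables $\bu=(\bu_1,\bu_2)$.
Let $\bR=\diag(\rho_1\bI_m,\rho_2\bI_J)$, and let $\cD$ be the domain of $\bt$, specified below.
After completing the square, the augmented Lagrangian of~\cite{NS} reads
\begin{align}
\Lag={}&F(\bx,\bt)+\tfrac12\|\bx-\bz+\bu\|_{\bR}^2-\tfrac12\|\bu\|_{\bR}^2\nonumber\\
&+\mathbb{I}\{\bz\in\cC,\ \bt\in\cD\},\label{E:lag}
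\end{align}
and the updates for $j\geq1$ are
\begin{subequations}\label{E:admm}
\begin{align}
\bs^{j}&=\argmin_{\bs}\ F((\bs,\bw^{j-1}),\bt^{j-1})\nonumber\\
&\qquad\qquad+\tfrac{\rho_1}{2}\|\bs-\bp^{j-1}+\bu_1^{j-1}\|^2,\label{E:s}\\
\bp^{j}&=\Pi_{\{0,1\}^m}(\bs^{j}+\bu_1^{j-1}),\label{E:p}\\
\bt^{j}&\in\argmin_{\bt\in\cD}\ F((\bs^{j},\bw^{j-1}),\bt),\label{E:t}\\
\bw^{j}&=\argmin_{\bw}\ F((\bs^{j},\bw),\bt^{j})\nonumber\\
&\qquad\qquad+\tfrac{\rho_2}{2}\|\bw-\bv^{j-1}+\bu_2^{j-1}\|^2,\label{E:w}\\
\bv^{j}&=\Pi_{[0,1]^J}(\bw^{j}+\bu_2^{j-1}),\label{E:v}\\
\bu_1^{j}&=\bu_1^{j-1}+\bs^{j}-\bp^{j},\label{E:u1}\\
\bu_2^{j}&=\bu_2^{j-1}+\bw^{j}-\bv^{j}.\label{E:u2}
\end{align}
\end{subequations}

The theorem concerns graphons with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$.
We use this hypothesis in the same form as \cite[Remark~3]{NS}.

\head{(AS1)} \textit{The edge probabilities satisfy $\bt^j\in\cT:=[\epsilon,1-\epsilon]^m$ for all $j\geq0$.}
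\medskip

One can build (AS1) into the problem by taking $\cD=\cT$, as in the proof of \cite[Lemma~1]{NS}.
The iteration is then well defined and satisfies (AS1) from every starting point with $\bt^0\in\cT$.
One can also take $\cD=(0,1)^m$ and regard (AS1) as an assumption on the sequence.
We cover both readings at once.
Some such convention is needed, because \eqref{E:t} is unbounded below on $(0,1)^m$ if an entry of $\bs^j$ leaves $[0,1]$.

\section{Algorithm Analysis}\label{S:analysis}
The penalty threshold involves two constants, neither of which depends on $\rho_1$, $\rho_2$, or the initialization:
\begin{align*}
\mu={}&1+\lambda_1+\lambda_2,\\
L={}&\mu+\epsilon^{-2}+\alpha\|\bM\|^2+\beta\|\bPhi\|^2\\
&+\lambda_1(\|\bPsi\|+\|\bPsi\|^2)+\lambda_2(\|\bSigma\|+\|\bSigma\|^2).
\end{align*}
The following statement contains \cite[Theorem~1]{NS}.

\head{Theorem 1.} \textit{Let $\alpha,\beta,\lambda_1,\lambda_2\geq0$, and suppose that
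\[
\rho:=\min\{\rho_1,\rho_2\}>360\,L^2/\mu.
\]
Then every sequence $(\bs^j,\bp^j,\bt^j,\bw^j,\bv^j,\bu_1^j,\bu_2^j)$ generated by \eqref{E:admm} under (AS1) is bounded, and hence has a limit point.
At each of its limit points, $\mathbf{0}\in\partial\Lag$.}

\head{Proof of Theorem 1.} The complete argument is in Appendix~\ref{A:thm}.
\medskip

The idea is as follows.
The steps in $\bz$ and $\bt$ would decrease $F(\bz,\bt)$ if they used gradients at $\bz$.
They use gradients at $\bx$, which causes an error of order $\|\bx-\bz\|^2$.
This error is in turn only $O(1/\rho)$ times the decreases and errors of two consecutive iterations, so it is absorbed when we sum over $j$.

Theorem~1 fixes $\lambda_1,\lambda_2$ first and then takes $\rho_1,\rho_2$ large, with a threshold that is $O(1+\lambda_1+\lambda_2)$.
The conditions in the proof of \cite[Property~1]{NS} likewise require $\rho_i$ to grow linearly with $\lambda_i$.
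The next result, which is not used for Theorem~1, shows that a single threshold for all four parameters is impossible.

\head{Proposition 1.} \textit{Let $\epsilon<1/2$, $\bM=\mathbf{0}$, $\bPhi\mathbf{1}=\mathbf{0}$, and $\bSigma\mathbf{1}=\mathbf{1}$, and let $\bPsi$ be a permutation matrix.
For any $\rho_1,\rho_2,\lambda_2>0$ and all sufficiently large $\lambda_1$, the iteration \eqref{E:admm} has an orbit of period two that satisfies (AS1) and contains no stationary point.}

\head{Proof of Proposition 1.} The orbit is constructed in Appendix~\ref{A:prop}.
\medskip

Such matrices arise in~\cite{NS} for one graph on four nodes, with identity sample covariance and histogram blocks of size two.

\head{Remark 1. (Comparison with the original proof).}
Of the ingredients in~\cite{NS}, we retain Lipschitz bounds on the gradients and the formula for the dual variable, with its consequence for dual increments.
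We need no coercivity lemma, no descent estimate or lower bound for $\Lag$, no subgradient bounds along the sequence, and no limiting continuity of $\Lag$.
We also avoid two steps that do not hold as written there.
The proofs of Lemmas~2 and~3 bound the squared norm of a sum by the sum of the squared norms.
The proof of Property~1 uses $\langle\bu_1^{j},\bp^{j}-\bp\rangle\geq0$ for all binary $\bp$, which fails for $m=1$ and $p=1$ when \eqref{E:p} rounds $0.4$ to $0$.

\head{Remark 2. (Meaning of stationarity).}
At a point of a finite set, every vector is a subgradient of its indicator, so stationarity does not certify the quality of $\bp^*$; cf.~\cite[Remark~3.10]{Huang}.
Our proof gives somewhat more: $\bp^j$ is eventually constant, and $\bp^*$ is a nearest binary point to $\bp^*-\rho_1^{-1}\nabla_{\bs}F(\bx^*,\bt^*)$.
This condition, too, becomes weaker as $\rho_1$ grows.

\section{Conclusion and Future Work}\label{S:conc}
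Viewing the ADMM of~\cite{NS} as a perturbed projected gradient method reduces its convergence theorem to two inequalities.
We have not optimized the constant $360$.
In view of Remark~2, it would be useful to determine
i)~the smallest penalties that ensure convergence, and
ii)~whether a similar guarantee holds for the normalized projections and the robust variant in~\cite{NS}, which lie outside the theorem.

\appendices
\section{Proof of Theorem 1}\label{A:thm}
We first read off three facts from \eqref{E:F}.

\smallskip
\noindent(F1) $F(\cdot,\bt)$ is a convex quadratic with no term that couples $\bs$ and $\bw$.

\smallskip
\noindent(F2) For $\bz\in\cC$, the function $F(\bz,\cdot)$ is nonnegative and $\mu$-strongly convex, since $p_i/t_i^2+(1-p_i)/(1-t_i)^2\geq1$.

\smallskip
\noindent(F3) On $\mathbb{R}^{m+J}\times\cT$, the gradient $\nabla_{\bx}F$ is $L$-Lipschitz in each of $\bx$ and $\bt$, and $\nabla_{\bt}F$ is $L$-Lipschitz in $\bx$.
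Indeed, the matrices
\begin{align*}
\nabla^2_{\bx\bx}F&=\diag(\alpha\bM^\top\bM+\lambda_1\bPsi^\top\bPsi,\ \beta\bPhi^\top\bPhi+\lambda_2\bSigma^\top\bSigma),\\
\nabla^2_{\bt\bx}F&=-\big[\,\diag\big(\tfrac{1}{t_i(1-t_i)}\big)+\lambda_1\bPsi,\ \ \lambda_2\bSigma\,\big]
\end{align*}
have norm at most $L$ there.

\head{Regrouping the updates.}
Both $\bw^j$ and $\bs^{j+1}$ are computed from $\bt^j$, and by (F1) they do not interact.
We therefore set
\[
\bx^j=(\bs^{j+1},\bw^j),\quad \bz^j=(\bp^{j+1},\bv^j),\quad \bu^j=(\bu_1^{j+1},\bu_2^j),
\]
and $\bg^j=\nabla_{\bx}F(\bx^j,\bt^j)$.
For $j\geq1$, the point $\bt^j$ minimizes $F(\bx^{j-1},\cdot)$ over $\cD$, and $\bz^j$ is a nearest point of $\cC$ to $\bx^j+\bu^{j-1}$.
The latter also holds in the norm $\|\cdot\|_{\bR}$, because $\cC$ is a product.
The dual updates and the optimality conditions of \eqref{E:s} and \eqref{E:w} give, respectively, the two equalities in
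\begin{equation}\label{E:key}
\bz^j+\bu^j=\bx^j+\bu^{j-1}=\bz^{j-1}-\bR^{-1}\bg^j.
\end{equation}
Thus $\bz^j$ is a projected gradient step from $\bz^{j-1}$.

Put $\kappa=L^2/\mu$, so that $\mu\leq\kappa\leq\rho$, and define
\begin{gather*}
d_j=\|\bz^j-\bz^{j-1}\|,\quad e_j=\|\bt^j-\bt^{j-1}\|,\quad r_j=\|\bx^j-\bz^j\|,\\
q_j=\rho d_j^2+\mu e_j^2+\kappa r_j^2,\qquad F_j=F(\bz^j,\bt^j).
\end{gather*}
We show that $q_j\to0$ from two inequalities, both for $j\geq2$.

\head{Residual inequality.}
By \eqref{E:key}, we have $\bx^j-\bz^j=\bu^j-\bu^{j-1}$ and $\bu^j=\bz^{j-1}-\bz^j-\bR^{-1}\bg^j$.
Hence (F3) and $\|\bx^j-\bx^{j-1}\|\leq r_j+d_j+r_{j-1}$ yield
\[
r_j\leq d_j+d_{j-1}+\frac{L}{\rho}\,(d_j+e_j+r_j+r_{j-1}).
\]
Since $L/\rho\leq\sqrt{\mu/\rho}$, each of the four terms on the right with index $j$ is at most $\sqrt{q_j/\rho}$, and each of the other two is at most $\sqrt{q_{j-1}/\rho}$.
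By Cauchy--Schwarz,
\begin{equation}\label{E:res}
r_j^2\leq\frac{20}{\rho}\,(q_j+q_{j-1}).
\end{equation}

\head{Objective inequality.}
In the norm $\|\cdot\|_{\bR}$, the point $\bz^j$ is at least as close to $\bz^{j-1}-\bR^{-1}\bg^j$ as $\bz^{j-1}\in\cC$ is.
Expanding the squares gives $\langle\bg^j,\bz^j-\bz^{j-1}\rangle\leq-\frac{\rho}{2}d_j^2$.
By (F1) and (F3),
\begin{align*}
F_j-F(\bz^{j-1},\bt^j)&\leq\langle\nabla_{\bx}F(\bz^j,\bt^j),\bz^j-\bz^{j-1}\rangle\\
&\leq Lr_jd_j-\tfrac{\rho}{2}d_j^2.
\end{align*}
Likewise, optimality of $\bt^j$ over the convex set $\cD$ gives $\langle\nabla_{\bt}F(\bx^{j-1},\bt^j),\bt^j-\bt^{j-1}\rangle\leq0$.
By (F2) and (F3),
\begin{align*}
&F(\bz^{j-1},\bt^j)-F_{j-1}\\
&\qquad\leq\langle\nabla_{\bt}F(\bz^{j-1},\bt^j),\bt^j-\bt^{j-1}\rangle-\tfrac{\mu}{2}e_j^2\\
&\qquad\leq Lr_{j-1}e_j-\tfrac{\mu}{2}e_j^2.
\end{align*}
Add these two bounds, apply $Lab\leq\kappa a^2+\frac{\mu}{4}b^2$ to both products, and use $\mu\leq\rho$ to obtain
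\begin{equation}\label{E:obj}
q_j\leq4(F_{j-1}-F_j)+5\kappa r_j^2+4\kappa r_{j-1}^2.
\end{equation}

\head{Summation.}
Let $Q_n=\sum_{j=1}^nq_j$.
Sum \eqref{E:obj} over $2\leq j\leq n$, use $F_n\geq0$ and $\kappa r_1^2\leq q_1$, and then apply \eqref{E:res}:
\[
Q_n\leq4F_1+5q_1+9\kappa\sum_{j=2}^nr_j^2\leq4F_1+5q_1+\frac{360\kappa}{\rho}\,Q_n.
\]
As $\rho>360\kappa$, the sums $Q_n$ are bounded.
Therefore $d_j,e_j,r_j\to0$.

\head{Limit points.}
The points $(\bz^j,\bt^j)$ lie in the compact set $\cC\times\cT$ and $r_j\to0$.
So $\bx^j$ and $\bg^j$ are bounded, and then so is $\bu^j$ by \eqref{E:key}.
Consecutive differences of $\bz^j$, $\bx^j$, and $\bu^j$ tend to zero, so the index shift changes neither boundedness nor the set of limit points.

Let $(\bx^*,\bz^*,\bt^*,\bu^*)$ be a limit point.
Passing to the limit in \eqref{E:key} gives
\[
\bx^*=\bz^*,\qquad\nabla_{\bx}F(\bx^*,\bt^*)+\bR\bu^*=\mathbf{0},
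\]
so the smooth part of \eqref{E:lag} has zero gradient in $(\bx,\bu)$ at this point.
The inequalities that define $\bt^j$ and $\bz^j$ as minimizers also pass to the limit.
Thus $\bt^*$ minimizes $F(\bx^*,\cdot)$ over $\cD$, and $\bz^*$ minimizes $\|\bx^*-\bz+\bu^*\|_{\bR}$ over $\cC$.
As $(\bx,\bz,\bt,\bu)$ tends to the limit point within the domain of $\Lag$, at distance $\delta\to0$, continuity of the gradient and these two minimizing properties give
\begin{align*}
\Lag(\bx,\bz,\bt,\bu)&=\Lag(\bx^*,\bz,\bt,\bu^*)+o(\delta)\\
&\geq\Lag(\bx^*,\bz^*,\bt^*,\bu^*)+o(\delta).
\end{align*}
This is \eqref{E:regular}, so $\mathbf{0}\in\partial\Lag(\bx^*,\bz^*,\bt^*,\bu^*)$.\hfill$\blacksquare$

\section{Proof of Proposition 1}\label{A:prop}
Write $\bh=\frac12\mathbf{1}$ in either dimension, $\sigma=(-1)^j$, and
$\bE=\lambda_2(\beta\bPhi^\top\bPhi+\lambda_2\bSigma^\top\bSigma+2\rho_2\bI)^{-1}\bSigma^\top$.
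For small $\ba,\bb\in\mathbb{R}^m$, consider
\begin{gather*}
\bs^j=\bh+\sigma\ba,\qquad\bp^j=\bh+\sigma\bh,\qquad\bt^j=\bh+\sigma\bb,\\
\bw^j=\bv^j=\bh+\sigma\bE\bb,\quad\bu_1^j=\tfrac{\sigma}{2}(\ba-\bh),\quad\bu_2^j=\mathbf{0}.
\end{gather*}
This sequence satisfies (AS1), and substitution verifies \eqref{E:w}--\eqref{E:u2}.
It satisfies \eqref{E:p} because $\bs^j+\bu_1^{j-1}=\bh+\frac{\sigma}{2}(\ba+\bh)$.
The subproblem \eqref{E:s} is convex, and so is \eqref{E:t} since $\bs^j\in[0,1]^m$.
It therefore suffices that their gradients vanish, which for both signs of $\sigma$ means
\begin{align*}
\ba+\bPsi^\top\bb&=-\frac{1}{\lambda_1}\Big(\Big[\log\tfrac{1+2b_i}{1-2b_i}\Big]_i+\tfrac{\rho_1}{2}(\ba+3\bh)\Big),\\
\bb-\bPsi\ba&=-\frac{1}{\lambda_1}\Big(\Big[\tfrac{b_i-a_i}{1/4-b_i^2}\Big]_i+\lambda_2(\bb+\bSigma\bE\bb)\Big).
\end{align*}
The linear map of $(\ba,\bb)$ on the left is the identity plus a skew-symmetric matrix, so it is invertible.
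The implicit function theorem at $1/\lambda_1=0$ gives solutions for all large $\lambda_1$, with $(\ba,\bb)\to\mathbf{0}$ as $\lambda_1\to\infty$.
Along the resulting orbit, $\nabla_{\bu_1}\Lag=\rho_1\sigma(\ba-\bh)\neq\mathbf{0}$, so neither of its points is stationary.\hfill$\blacksquare$

\end{document}
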